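# A Harmonic Threshold for Budgeted Information Reveal in Patient Cohorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digital health systems often learn in the cloud, and a patient's phone receives what has been learned only after a costly nudge. Gan et al. (2024) model nudges as budgeted information reveals and seek $\sqrt T$ regret with more than $2K$ reveals per patient, where $K$ is the number of treatments. We determine exactly how small the budget $B$ can be when $n\ge1$ patients share it. Every finite linear contextual model has a critical budget $B^*$, the value of a finite game. The minimax regret is $\Theta(\sqrt T)$ if $B\ge B^*$ and polynomially larger if $B<B^*$. In any fixed dimension $d\ge K-1$, the worst-case critical budget per patient tends to $\frac12+\dots+\frac1K$. For identical patients with affinely independent mean features, we also find the regret exponent at every budget.

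## 1 INTRODUCTION

In many mobile health studies, sensor data reach a server automatically, while the phone that delivers treatment is updated only when the patient opens an app. Staff can prompt a patient to do so, but their time is limited. Gan et al. (2024) capture this with two agents. A **revealer** sees all the data and has a budget of reveals. A **recommender** chooses treatments from the data as of its last reveal.

Their analysis concerns one patient and assumes $B>2K$. Yet one reason they give for using a server is to pool data across patients. The server may then know far more than any phone, and each phone must be updated separately. This raises the question: *how many reveals does a cohort need in order to learn at the rate $\sqrt T$?*

**Our Contributions.** We answer the question exactly, for every cohort size, feature map and context distribution.

- The answer is the value $B^*$ of a game on the faces of a polytope. One reveal fewer forces polynomially larger regret for every algorithm (Theorem 1).
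- In a large cohort, the requirement of $2K$ reveals per patient can be lowered to about $h_K:=\sum_{k=2}^K1/k\le\ln K$, and no further (Corollary 1). The upper bound allows patient-specific features.
- With two treatments, $B^*-n/2$ is determined by the discrepancy of the patients' covariates (Proposition 3).
- For $n\ge K$ identical patients with affinely independent mean features, $B^*=\sum_{k=2}^K\lceil n/k\rceil$. Below this budget the regret exponent follows an explicit staircase (Theorem 2).

**Related Work.** Three lines of research bear on the problem: (i) bandits with limited adaptivity, (ii) distributed bandits, and (iii) competitive analysis.

In (i), the exponents $1/(2-2^{-j})$, the corresponding time grid, and multiscale lower bounds come from batched bandits (Perchet et al., 2016; Gao et al., 2019). Simchi-Levi and Xu (2019) find a staircase with these exponents when every change of arm is charged. Linear bandits admit $O(d\log T)$ policy updates (Abbasi-Yadkori et al., 2011), or $O(\log\log T)$ with stochastic contexts (Ruan et al., 2021). Successive elimination (Even-Dar et al., 2006) changes its active set at most $K-1$ times, which gives $K-1$ reveals per patient in our model. Applied directly, all these methods send every update to every phone. Our algorithm uses elimination with confidence levels in the style of Auer and Ortner (2010).

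The closest work in (ii) is Wang et al. (2020). They spread the surviving arms over $n$ agents, use $O(n\log(nK))$ communication, and prove an $\Omega(n)$ lower bound. Their agents see their own rewards and pay for uploads, so the two models are incomparable. We use the same idea of spreading arms and obtain an exact threshold.

In (iii), harmonic numbers arise from uniform metrical task systems (Borodin et al., 1992). On a simplex, our game is essentially one phase of that problem with $n$ tokens. We add a spanning condition that resembles local observability in partial monitoring (Bartók et al., 2014). The main work is to prove that the game captures the statistical problem without losing a single reveal.

## 2 PROBLEM FORMULATION

**Linear Contextual Bandit.** There are $n$ patients, $T$ rounds, and an action set $\mathcal A$ of size $K\ge2$. The contexts $S_{i,t}\sim p_i$ are independent, and each $p_i$ is known and has finite support. Patient $i$ receives the reward
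$$X_{i,t}=\langle\theta,\phi_i(S_{i,t},A_{i,t})\rangle+\eta_{i,t}.$$
The features $\phi_i$ are known, $\theta\in\mathbb R^d$ is unknown, and both have Euclidean norm at most one. The noises are independent standard Gaussians. Write $\bar\phi_i(a)=\mathbb E_{S\sim p_i}\phi_i(S,a)$. Patients are *identical* if $(\phi_i,p_i)$ does not depend on $i$.

Contexts arrive in the order drawn. Gan et al. also let an adversary reorder them. Our lower bounds carry over to that setting, but we do not claim the upper bounds there.

**Revealer.** In round $t$ the revealer sees the whole past and the current contexts. It chooses probabilities $o_{i,t}$, and device $i$ receives a reveal independently with probability $o_{i,t}$. We require $\sum_{i,t}o_{i,t}\le B$ on every sample path. For $n=1$ this is the budget constraint of Gan et al.

**Recommenders.** A reveal gives a device everything the revealer has seen. A device's action may depend arbitrarily on its last download, the clock, and a random seed shared by all agents. Each device therefore holds a *plan*: the sequence of actions it will take if it receives no further reveal. Let $\mathcal F_t$ be generated by the seed and everything through round $t$. The plans held after round $t$ are $\mathcal F_t$-measurable.

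**Framework Overview and Regret.** The *gap* of action $a$ for patient $i$ is $\Delta_i(a)=\max_b\langle\theta,\bar\phi_i(b)-\bar\phi_i(a)\rangle$. We study
$$R_T^*(B)=\inf_{\text{policies}}\ \sup_{\|\theta\|\le1}\ \mathbb E_\theta\sum_{i,t}\Delta_i(A_{i,t}).$$
The clairvoyant regret of Gan et al. also credits the context in reveal rounds. It differs from ours by at most $4B$, which does not affect the rates below for fixed $B$.

Section 3 studies a noiseless auxiliary game, and Section 4 transfers its value to the bandit problem. Unless stated otherwise, $c,C>0$ and the constants in regret bounds may depend on $B$ and the instance, including $n$. They do not depend on $T$, $\theta$, or the policy.

## 3 BOUNDING THE NUMBER OF REVEALS

**Faces.** For $w\in\mathbb R^d$, let $F_i(w)=\arg\max_a\langle w,\bar\phi_i(a)\rangle$. We call the tuple $F(w)=(F_i(w))_{i\le n}$ a *face*, and order faces by coordinatewise inclusion. They correspond to the nonempty faces of the polytope
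$$P=\operatorname{conv}\{x(\mathbf a):\mathbf a\in\mathcal A^n\},\qquad x(\mathbf a)=\sum_i\bar\phi_i(a_i).$$
Indeed, $x(\mathbf a)$ maximizes $\langle w,\cdot\rangle$ over $P$ exactly when $\mathbf a\in\prod_iF_i(w)$. The dimension of a face $F$ is that of
$$D(F)=\operatorname{span}\{\bar\phi_i(a)-\bar\phi_i(b):i\le n,\ a,b\in F_i\}.$$
Let $r=\dim P\le d$. We assume $r\ge1$, since otherwise all gaps vanish.

**Auxiliary Game.** A *position at $F$* is a tuple $H$ of nonempty sets $H_i\subseteq F_i$ such that, for every $i$ and $a\in F_i$,
$$\bar\phi_i(a)\in I(H):=\operatorname{span}\{\phi_j(s,b):j\le n,\ b\in H_j,\ p_j(s)>0\}.\tag{1}$$
Think of $F_i$ as the actions still in contention and $H_i$ as those that device $i$ plays. Condition (1) says that the data identify the mean of every contender. In particular, $H=F$ is a position.

A player first chooses a position at the top face $F(0)$. An adversary then repeatedly names a strictly smaller face. The player answers with a position $H'$ at that face and pays $\operatorname{dist}(H,H')=|\{i:H_i\ne H_i'\}|$. Set $g(F,H)=0$ if $\dim F=0$, and otherwise
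$$g(F,H)=\max_{F'\subsetneq F}\ \min_{H'\text{ at }F'}\big[\operatorname{dist}(H,H')+g(F',H')\big].\tag{2}$$
The *critical budget* is $B^*=\min_Hg(F(0),H)$. The following three propositions are proved in Appendix A.

**Proposition 1.** *Let $y=1+r\ln(nK^2)$. Every cohort satisfies*
$$r\le B^*\le nh_K+\sqrt{2nh_Ky}+y+r^2.$$
*If different patients' features lie in orthogonal subspaces, and in particular if $n=1$, then $B^*=r$.*

**Proposition 2.** *For identical patients, $B^*\ge\sum_{k=2}^{r+1}\lceil n/k\rceil$. If also $n\ge K$, then $B^*\le\sum_{k=2}^{K}\lceil n/k\rceil$.*

The two sums agree when the mean features are affinely independent, since then $r=K-1$. Together with Proposition 1, this gives the harmonic threshold.

**Corollary 1.** *Fix $K$ and $d\ge K-1$. As $n\to\infty$, the largest value of $B^*/n$ over all cohorts tends to $h_K$.*

Without shared parameters, the same treatments need $K-1$ reveals per patient, by the last part of Proposition 1.

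Now let $\mathcal A=\{-1,+1\}$, and suppose that each $z_i=\bar\phi_i(+1)-\bar\phi_i(-1)$ is nonzero. Define
$$\mathcal D=\min_{\chi\in\{\pm1\}^n}\max_w\Big|\sum_i\chi_i\operatorname{sgn}\langle w,z_i\rangle\Big|,$$
where $w$ ranges over vectors orthogonal to no $z_i$.

**Proposition 3.** *We have $\frac{n+\mathcal D}2\le B^*\le\frac{n+\mathcal D}2+r^2$. Suppose each $z_i$ is a positive multiple of $(1,u_i)$, with covariates $u_i\in\mathbb R^q$ and $q\ge2$ fixed. Then the largest critical budget over all covariates is*
$$\frac n2+\Theta_q\big(n^{1/2-1/(2q)}\big).$$

## 4 BOUNDING THE REGRET

Algorithm 1 lets the data play the adversary's role.

> **Algorithm 1: Face elimination.** Start at $F=F(0)$ with an optimal position $H$. For phases $\ell=1,2,\dots$ of length $K2^\ell$, until the horizon ends:
>
> 1. Device $i$ cycles through $H_i$ according to the clock.
> 2. For $a\in H_i$, let $Y_{i,a}$ be the average of $\phi_i(S_{i,t},a)X_{i,t}$ over its plays in this phase. Set $\hat\theta=\Sigma^+\sum_{i,\,a\in H_i}Y_{i,a}$, where $\Sigma=\sum_{i,\,a\in H_i}\mathbb E_{S\sim p_i}[\phi_i(S,a)\phi_i(S,a)^\top]$ and $\Sigma^+$ is its pseudoinverse.
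> 3. Let $G_i$ contain the actions of $F_i$ whose estimated mean is within $\varepsilon_\ell=C_0\sqrt{2^{-\ell}\ln(eT/2^\ell)}$ of the best in $F_i$. Let $F'$ be the smallest face containing $G$.
> 4. If $F'\ne F$, choose $H'$ attaining the minimum in (2). In the next round, reveal to exactly those devices with $H_i'\ne H_i$. Replace $(F,H)$ by $(F',H')$.

**Proposition 4.** *For a suitable $C_0$, Algorithm 1 makes at most $B^*$ reveals and has regret $O(\sqrt T)$.*

**Proposition 5.** *If $B<B^*$, there is an $\epsilon>0$, independent of $T$, such that $R_T^*(B)=\Omega(T^{1/2+\epsilon})$. For every $B$, $R_T^*(B)=\Omega(\sqrt T)$.*

The proofs are in Appendices B and C. The difficulty in the lower bound is that a policy has moves the game lacks. It can reveal with fractional probability, explore an action only rarely, and program a device to change behavior later at no cost. We remove the first freedom by rounding, the second by separating time scales, and the third by finding a stretch of scales on which all plans look stationary. Together the two propositions give our main result.

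**Theorem 1.** *For every cohort, $R_T^*(B)=\Theta(\sqrt T)$ if $B\ge B^*$. If $B<B^*$, then $R_T^*(B)=\Omega(T^{1/2+\epsilon})$ for some $\epsilon>0$.*

**Regret below the Threshold.** The general proof gives a very small $\epsilon$. In the basic case we can find the exact exponent. For $k\ge k'\ge1$, let
$$m(k,k')=(k-k')\lfloor n/k\rfloor+\min\{k-k',\ n\bmod k\}.$$
This is the load on the $k-k'$ busiest actions when $n$ devices are spread evenly over $k$ actions. Put $B_0=0$ and
$$B_j=\max_{K=k_0\ge k_1\ge\dots\ge k_j\ge1}\ \sum_{l=1}^jm(k_{l-1},k_l),\qquad \alpha_j=\frac1{2-2^{-j}}.$$
Since $m(k,k')\le(k-k')\lceil n/k\rceil$, with equality for $k'=k-1$, we have $B_{K-1}=\sum_{k=2}^K\lceil n/k\rceil$.

**Theorem 2.** *Consider $n\ge K$ identical patients with affinely independent mean features. If $0\le j\le K-2$ and $B_j\le B<B_{j+1}$, then for large $T$,*
$$cT^{\alpha_j}\le R_T^*(B)\le CT^{\alpha_j}\sqrt{\ln T}.$$
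*If $B\ge B_{K-1}=B^*$, then $R_T^*(B)=O\big(n+\sqrt{KnT\ln(nT)}\big)$ with an absolute constant.*

The proof is in Appendix D.

## 5 EXAMPLES

**Five Treatments.** The synthetic experiments of Gan et al. use five actions with affinely independent mean features. For 60 identical patients with such features, their assumption calls for more than 600 reveals. Theorems 1 and 2 give the following.

| Total budget | 0–47 | 48–65 | 66–73 | 74–76 | 77 or more |
|---|---|---|---|---|---|
| Regret exponent | $1$ | $2/3$ | $4/7$ | $8/15$ | $1/2$ |

**Contexts Can Change the Threshold.** Take two identical patients and three actions, with $\bar\phi(a)=e_a/2\in\mathbb R^3$. Suppose first that $\phi(s,a)=\bar\phi(a)+s$, with $s$ uniform on $\{\pm e_k/2\}_{k\le3}$. Then (1) always holds, and keeping two distinct singletons for as long as possible gives $B^*=r=2$.

If instead $\phi(s,a)=\bar\phi(a)$, the two sets must cover the face, and $B^*=3$. For the lower bound, note that deleting a shared action costs two, and that the adversary can always force one more from an edge. So the player must start with disjoint sets, say $\{1\}$ and $\{2,3\}$. Deleting action 1 then forces either two changes or an overlap, for a total of three. For the upper bound, move to distinct singletons on reaching an edge.

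**Conclusion and Future Works.** The budget needed for $\sqrt T$ regret is an exactly computable integer, and pooling reduces its worst-case size per patient from linear to logarithmic in $K$. We leave open the exact exponents below $B^*$ for general features and the complexity of computing $B^*$.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10.
- Auer, P. and Ortner, R. (2010). UCB revisited. *Periodica Mathematica Hungarica* 61.
- Bartók, G., Foster, D., Pál, D., Rakhlin, A., and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39.
- Borodin, A., Linial, N., and Saks, M. (1992). An optimal on-line algorithm for metrical task system. *JACM* 39.
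- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Gan, K., Keyvanshokooh, E., Liu, X., and Murphy, S. (2024). Contextual bandits with budgeted information reveal. *AISTATS*. arXiv:2305.18511.
- Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry* 13.
- Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics* 44.
- Ruan, Y., Yang, J., and Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.
- Simchi-Levi, D. and Xu, Y. (2019). Phase transitions in bandits with switching constraints. arXiv:1905.10825.
- Wang, Y., Hu, J., Chen, X., and Wang, L. (2020). Distributed bandit learning: near-optimal regret with efficient communication. *ICLR*.

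## Appendix A: Values of the Auxiliary Game

We first show that condition (1) is cheap to enforce.

**Lemma A.1.** *Assign to each face $F$ a joint action $\mathbf a(F)\in\prod_iF_i$. If at most $M$ coordinate changes occur along every maximal chain of faces, then $B^*\le M+r^2$.*

*Proof.* At $F$, choose at most $\dim F$ patients whose feature differences span $D(F)$. Give them $H_i=F_i$, and give the others $H_i=\{a_i(F)\}$. Then $I(H)$ contains $D(F)$ and every $\bar\phi_i(a_i(F))$, so (1) holds.

Every chain extends to a maximal one. By the triangle inequality, $\mathbf a$ makes at most $M$ changes along any chain. The chosen patients add at most $\dim F+\dim F'$ to a move from $F$ to $F'$. Dimensions strictly decrease, so the additions total at most $r+2\sum_{k<r}k=r^2$. ∎

### A.1 Proof of Proposition 1

The facets of a polytope of positive dimension have empty intersection. The adversary can therefore pick $\mathbf a\in\prod_iH_i$ and move to a facet that misses $x(\mathbf a)$. This costs at least one and can be repeated $r$ times, so $B^*\ge r$.

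With orthogonal subspaces, $\dim F$ is the sum of the patients' face dimensions. Holding $H=F$ then costs at most $r$, because each change of an $F_i$ lowers its dimension.

For the general upper bound, give each patient an independent uniformly random ordering of $\mathcal A$. Let $a_i(F)$ be the first element of $F_i$.

Fix a maximal chain. For each patient, refine and extend the decreasing sequence of sets $F_i$ so that actions are deleted one at a time until one remains. This can only increase the number of changes. The deletion from a set of size $k$ causes a change with probability $1/k$. These events are independent, since the ordering can be built by inserting the actions in reverse order of deletion at independent uniform places.

The total is thus at most a sum of independent Bernoulli variables with mean $nh_K$. By Bernstein's inequality it exceeds $M=nh_K+\sqrt{2nh_Ky}+y$ with probability at most $e^{-y}$.

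It remains to count maximal chains. Going up a chain, each space $D(F)$ arises from the previous one by adjoining one of at most $n\binom K2$ difference vectors. Given these spaces, each step down has at most two choices, because a polytope has at most two facets parallel to a given hyperplane. So there are at most $(nK^2)^r<e^y$ maximal chains. Some choice of orderings works for all of them, and Lemma A.1 applies. ∎

### A.2 Proof of Proposition 2

For identical patients all $F_i$ coincide, and we identify faces with those of $\operatorname{conv}\bar\phi(\mathcal A)$.

A face of dimension $k-1\ge1$ has a family of at most $k$ facets with empty intersection. To find it, start with any facet and keep intersecting with a facet that does not contain the current intersection. Each step lowers the dimension.

Choose one action from each $H_i$. Every chosen action is missed by some facet in the family, so one facet misses the choices of at least $\lceil n/k\rceil$ devices. The adversary moves there. Summing over $k=r+1,\dots,2$ proves the lower bound.

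For the upper bound, use the *balanced strategy*. Each device holds one surviving action, and the loads on surviving actions differ by at most one. Since $n\ge K$, every surviving action is held, so (1) holds. When actions are deleted, move only their devices, one at a time, to a least loaded survivor. This preserves balance. Going from $k$ to $k'$ survivors costs at most
$$m(k,k')\le\sum_{l=k'+1}^k\lceil n/l\rceil.\qquad∎$$

### A.3 Proof of Proposition 3

The vertices of $P$ correspond to the sign vectors $(\operatorname{sgn}\langle w,z_i\rangle)_i$, a family closed under negation. Hence the largest number of disagreements between $\chi$ and a vertex is
$$\tfrac12\Big(n+\max_w\Big|\sum_i\chi_i\operatorname{sgn}\langle w,z_i\rangle\Big|\Big).$$
For the lower bound, the adversary picks $\chi_i\in H_i$ from the initial position and jumps to the worst vertex. For the upper bound, take an optimal $\chi$ and let $a_i(F)=\chi_i$ whenever $\chi_i\in F_i$. Along a maximal chain, coordinate $i$ changes once if $\chi_i$ disagrees with the final vertex, and never otherwise. Now apply Lemma A.1.

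For the last claim, let $\operatorname{disc}(u)=\min_\chi\max_h|\sum_{u_i\in h}\chi_i|$, with $h$ ranging over halfspaces. For fixed $q\ge2$, its maximum over $n$ points of $\mathbb R^q$ is $\Theta_q(n^{1/2-1/(2q)})$ (Alexander, 1990; Matoušek, 1995).

Each signed sum in $\mathcal D$ is the sum over a halfspace minus the sum over its complement. Conversely, the sum over a halfspace is the average of its signed sum and the signed sum for $w=(1,0)$. Thus $\operatorname{disc}(u)\le\mathcal D\le2\operatorname{disc}(u)$. Since $r\le q+1$, the claim follows. ∎

## Appendix B: Proof of Proposition 4

By (2), the number of reveals made plus $g(F,H)$ never increases. It starts at $B^*$, so the budget is respected.

**Estimation.** In a completed phase $\ell$, device $i$ plays each $a\in H_i$ at least $2^\ell$ times, on a schedule fixed when the phase begins. The range of $\Sigma$ is $I(H)$. Given the past, the mean of $\hat\theta$ is therefore the projection of $\theta$ onto $I(H)$. By (1), $\langle\hat\theta,\bar\phi_i(a)\rangle$ is unbiased for every $a\in F_i$. Define
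$$e_\ell=2\max_{i,\,a\in F_i}|\langle\hat\theta-\theta,\bar\phi_i(a)\rangle|.$$
The averaged terms are independent and sub-Gaussian, and there are finitely many positions. Hence $\mathbb P(e_\ell>v)\le Ce^{-c2^\ell v^2}$ for all $v>0$. For large $C_0$, Cauchy–Schwarz gives
$$\mathbb Ee_\ell\le C2^{-\ell/2},\qquad\mathbb E\big[e_\ell\mathbf 1\{e_\ell>\varepsilon_\ell\}\big]\le C2^{\ell/2}/T.\tag{3}$$

**The new face is nearly tied.** Let $\hat\Delta_i(a)$ be the estimated gap within $F_i$. We claim that $\hat\Delta_i(a)\le C\varepsilon_\ell$ for all $a\in F_i'$.

Let $\bar x$ be the average of $x(\mathbf a)$ over $\prod_iG_i$. The smallest face containing $\bar x$ is $F'$, so $\bar x$ lies in its relative interior. It is thus a convex combination of all $x(\mathbf a)$, $\mathbf a\in\prod_iF_i'$, with positive weights. There are finitely many possible $G$, so the weights can be taken to be at least $c$.

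The quantity $\sum_i\hat\Delta_i(a_i)$ is an affine function of $x(\mathbf a)$. This function is nonnegative on $F$ and at most $n\varepsilon_\ell$ at $\bar x$. It is therefore at most $n\varepsilon_\ell/c$ on $F'$, which proves the claim.

**Regret.** If $e_\ell\le\varepsilon_\ell$, the truly best actions of $F_i$ survive. In any case the empirically best action survives, and its mean is within $e_\ell$ of the best in $F_i$. So the best surviving mean drops by at most $e_\ell\mathbf 1\{e_\ell>\varepsilon_\ell\}$.

Every action played in phase $\ell+1$ consequently has gap at most
$$\sum_{k\le\ell}e_k\mathbf 1\{e_k>\varepsilon_k\}+C\varepsilon_\ell+e_\ell.$$
By (3), its expectation is at most $C/\sqrt T+C\varepsilon_\ell$. The total regret is at most
$$C\sqrt T+C\sum_{2^\ell\le T}\sqrt{2^\ell\ln(eT/2^\ell)}=O(\sqrt T).\qquad∎$$

## Appendix C: Proof of Proposition 5

### C.1 Tools

**Lemma C.1 (Rounding).** *Every policy with budget $B$ yields a policy that makes at most $\lfloor B\rfloor$ reveals on every path and whose regret, at every $\theta$, is larger by at most a factor depending on $B$.*

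*Proof.* The case $B=0$ is trivial. Otherwise put $b=\lfloor B\rfloor$ and $q=B/(b+1)\in(0,1)$. Simulate the policy, but reveal exactly when $o_{i,t}>q$. Making $b+1$ reveals would require $\sum o_{i,t}>B$, so at most $b$ occur.

Restrict the original law to paths on which all coins agree with this rounding. Its density with respect to the rounded law is
$$\prod_{o_{i,t}>q}o_{i,t}\prod_{o_{i,t}\le q}(1-o_{i,t})\ \ge\ q^b(1-q)^{b+1}.$$
Here we used $1-o\ge(1-q)^{o/q}$ for $0\le o\le q$. Gaps are nonnegative, so the claim follows. ∎

**Lemma C.2 (Change of measure).** *Let $E\in\mathcal F_t$, and suppose $V:=\sum_i\sum_{s\le t}\langle u,\phi_i(S_{i,s},A_{i,s})\rangle^2\le Q$ on $E$. Then $\mathbb P_{\theta+u}(E)\ge e^{-Q}\,\mathbb P_\theta(E)^2$.*

*Proof.* Under $\mathbb P_\theta$, the likelihood ratio on $\mathcal F_t$ is $L=e^{Z-V/2}$, where $Z=\sum\langle u,\phi_i(S_{i,s},A_{i,s})\rangle\eta_{i,s}$. Since $\mathbb E_\theta e^{-Z-V/2}=1$, we have $\mathbb E_\theta[L^{-1}\mathbf 1_E]\le e^Q$. Cauchy–Schwarz gives $\mathbb P_\theta(E)^2\le\mathbb E_\theta[L\mathbf 1_E]\,\mathbb E_\theta[L^{-1}\mathbf 1_E]$. ∎

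**Lemma C.3 (Stabilization).** *Let $M\ge2$. Any sequence of $M^q$ nonempty subsets of a $q$-element set contains an interval that splits into $M$ consecutive nonempty parts with the same union.*

*Proof.* Split the sequence into $M$ equal parts. If each has the same union as the whole, stop. Otherwise repeat inside a part with a smaller union. Unions are nonempty, so there are at most $q-1$ descents, and the current interval can always be split. ∎

For each face $F$, fix $w_F$ with $\|w_F\|\le1$ and $F(w_F)=F$. If $F\subseteq F(\theta)$ and $\delta>0$, the actions in $F$ are optimal for both $\theta$ and $w_F$. Hence
$$F(\theta+\delta w_F)=F,\quad\text{and every }a\notin F_i\text{ has gap at least }c\delta.\tag{4}$$

**The $\Omega(\sqrt T)$ bound.** Choose a unit vector $w$ and a patient $i$ for whom $\langle w,\bar\phi_i(\cdot)\rangle$ is not constant. For every action, its gaps under $\theta=\pm w/\sqrt T$ sum to the same value $c/\sqrt T$. So for one of the two signs, the gaps of the played actions total at least $c\sqrt T/2$ with $\mathbb P_0$-probability at least $1/2$. Lemma C.2 with $Q=n$ transfers this event to that parameter.

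### C.2 Low regret forces positions

Suppose $B<B^*$. By Lemma C.1, we may assume that the policy always makes at most $b=\lfloor B\rfloor<B^*$ reveals. Define
$$M_{r+1}=1,\qquad M_k=(b+1)(M_{k+1}+1)^{nK}\quad(0\le k\le r),\qquad J=M_0.$$
Put $x_j=8^{-j}$, $t_j=\lceil T^{1-x_j}\rceil$, $m_j=T^{1-x_j/3}$, and $\epsilon=x_J/24$. For $1\le j\le J$, *epoch $j$* consists of the rounds in $(t_j,t_{j+1}]$.

An action is *heavy* for a device in epoch $j$ if it occurs there at least $m_j$ times. We use this term both for plans and for actions actually played. For large $T$ we have $t_j\le m_j$ and $Km_j\le(t_{j+1}-t_j)/2$. Heavy actions therefore fill at least half of each device's epoch.

**Lemma C.4.** *Let $\|\theta\|\le1/2$ and $F=F(\theta)$, with all gaps outside $F$ at least $ct_j^{-1/2}$. Suppose the heavy sets played in epoch $j$ equal a fixed tuple $H$ with $\mathbb P_\theta$-probability $\pi$. If $H$ is not a position at $F$, the worst-case regret is at least $c'\pi^2T^{1/2+\epsilon}$.*

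*Proof.* If some $H_i\not\subseteq F_i$, the regret at $\theta$ is at least $c\pi m_jt_j^{-1/2}\ge c'\pi T^{1/2+x_j/6}$.

Otherwise (1) fails, so $\bar\phi_i(a)\notin I(H)$ for some $i$ and $a\in F_i$. Choose a unit vector $w\perp I(H)$ with $\langle w,\bar\phi_i(a)\rangle\ge c$, and let $\theta'=\theta+m_j^{-1/2}w$. This lies in the unit ball for large $T$.

On the stated event, heavy plays in epoch $j$ contribute nothing to $V$ in Lemma C.2. There are at most $n(t_j+Km_j)$ other plays through round $t_{j+1}$. So $V\le n(K+1)$, and the event has $\mathbb P_{\theta'}$-probability at least $c\pi^2$.

Every action of $H_i$ ties with $a$ under $\theta$. Under $\theta'$ it trails $a$ by at least $cm_j^{-1/2}$. The regret at $\theta'$ is thus at least
$$c\pi^2t_{j+1}m_j^{-1/2}\ge c\pi^2T^{1/2+x_j/24}.\qquad∎$$

### C.3 Playing the game against the policy

Assume that the worst-case regret is at most $\kappa T^{1/2+\epsilon}$. We derive a contradiction for a small constant $\kappa$ and all large $T$. The probability bounds below do not depend on $\kappa$.

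A *block* is a union of consecutive epochs. Its *signature* is the tuple whose $i$th entry is the union of device $i$'s heavy sets over those epochs. We also view a signature as a nonempty subset of $[n]\times\mathcal A$.

We proceed in stages $k=0,1,\dots$. Stage $k$ starts with the following objects:

- a time $s_k$, followed immediately by $M_k$ consecutive blocks;
- a parameter $\theta_k$ with face $F^k=F(\theta_k)$, whose gaps outside $F^k$ are at least $cs_k^{-1/2}$;
- an event $E_k\in\mathcal F_{s_k}$ with $\mathbb P_{\theta_k}(E_k)\ge c$;
- if $k\ge1$, a position $H^{k-1}$ at $F^{k-1}$ such that, on $E_k$, the plans held at time $s_k$ have signature $H^{k-1}$ on each of the $M_k$ blocks.

For stage 0, take $s_0=t_1$, $\theta_0=0$, the sure event, and the $J$ epochs as blocks.

**Finding a position.** Divide the blocks into $b+1$ consecutive groups of $(M_{k+1}+1)^{nK}$ blocks each. On every outcome, some group contains no reveal. Apply Lemma C.3 to the signatures played in that group. It gives $M_{k+1}+1$ consecutive *superblocks*, each a union of blocks, that contain no reveal and have a common played signature.

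The number of possibilities for these superblocks, and for the heavy sets in all their epochs, is bounded independently of $T$. Fix one possibility that occurs on an event $E'\subseteq E_k$ with $\mathbb P_{\theta_k}(E')\ge c$. Call its common signature $H^k$.

Each of these epochs has $t_j\ge s_k$, so Lemma C.4 applies. If $\kappa$ is small enough, the heavy sets of each epoch form a position at $F^k$. A coordinatewise union of positions is a position, so $H^k$ is a position at $F^k$.

**Charging reveals.** Let $s_{k+1}$ be the end of the first superblock. The other $M_{k+1}$ superblocks will be the blocks of the next stage. Two statements hold on $E'$.

(a) The plans held at time $s_{k+1}$ have signature $H^k$ on each new block. No reveal interrupts them there, so the planned and played actions agree.

(b) If $k\ge1$, at least $\operatorname{dist}(H^{k-1},H^k)$ reveals occur in $(s_k,s_{k+1}]$. A device with no reveal in this interval follows its plan from time $s_k$. That plan has signature $H_i^{k-1}$ on every old block, and hence on the first superblock. So $H_i^k=H_i^{k-1}$ for that device.

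Both statements are determined by $\mathcal F_{s_{k+1}}$, even though $E'$ need not be. Let $E_{k+1}$ be the part of $E_k$ on which they hold. It contains $E'$, so $\mathbb P_{\theta_k}(E_{k+1})\ge c$.

**The adversary's move.** If $\dim F^k=0$, stop. Otherwise let $F^{k+1}$ attain the maximum in (2) at $(F^k,H^k)$, and put
$$\theta_{k+1}=\theta_k+s_{k+1}^{-1/2}w_{F^{k+1}}.$$
By (4), this parameter has the required face and gaps. Lemma C.2 with $Q=n$ gives $\mathbb P_{\theta_{k+1}}(E_{k+1})\ge c$. This sets up stage $k+1$.

**The contradiction.** Dimensions strictly decrease, so we stop at some stage $k^*\le r$. All parameters $\theta_k$ have norm at most $rt_1^{-1/2}\le1/2$. The event $E_{k^*+1}$ has positive probability. On it, (b) and (2) show that the number of reveals is at least
$$\sum_{k=1}^{k^*}\operatorname{dist}(H^{k-1},H^k)\ \ge\ \sum_{k=1}^{k^*}\big[g(F^{k-1},H^{k-1})-g(F^k,H^k)\big]=g(F^0,H^0)\ge B^*.$$
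This contradicts $b<B^*$. ∎

## Appendix D: Proof of Theorem 2

Put $A=T^{\alpha_j}$ and $\tau_l=\lceil A^{2-2^{1-l}}\rceil$ for $0\le l\le j+1$. Then $\tau_0=1$ and $\tau_{j+1}=T$. For large $T$, both $\tau_l/\sqrt{\tau_{l-1}}$ and $(\tau_l-\tau_{l-1})/\sqrt{\tau_{l-1}}$ are of order $A$.

**Upper bounds.** Run the balanced strategy of Appendix A.2. By time $t$, every surviving action has at least $\lfloor n/K\rfloor t\ge nt/(2K)$ samples. Actions do not depend on current contexts, so the successive rewards of an action are independent, with mean $\langle\theta,\bar\phi(a)\rangle$ and sub-Gaussian variance proxy 2.

Take a union bound over actions and sample sizes. With probability at least $1-1/(nT)$, at every time $t$ all surviving empirical means are accurate to within
$$\rho(t)=C_1\sqrt{K\ln(nT)/(nt)},$$
where $C_1$ is absolute. At an update time $t$, delete the actions whose empirical gap exceeds $2\rho(t)$. On the accuracy event, an optimal action survives and all survivors have gap at most $4\rho(t)$. The complementary event adds at most 2 to the expected regret.

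Updating at $\tau_1,\dots,\tau_j$ uses at most $B_j$ reveals on every path. The regret is at most
$$2+2n\tau_1+4n\sum_{l=1}^j\tau_{l+1}\rho(\tau_l)=O(A\sqrt{\ln T}).$$
Updating after every round uses at most $B_{K-1}$ reveals. The regret is then at most $2+2n+4n\sum_{t<T}\rho(t)=O(n+\sqrt{KnT\ln(nT)})$.

**Lower bound.** By Lemma C.1, assume that the policy always makes fewer than $B_{j+1}$ reveals. Suppose its worst-case regret is at most $\kappa A$. Fix a sequence $k_0\ge\dots\ge k_{j+1}$ attaining $B_{j+1}$. By affine independence, every nonempty subset of $\mathcal A$ is a face.

We construct parameters $\theta_l$ with optimal sets $F^l$ of size $k_l$, and nested events $E_l\in\mathcal F_{\tau_l}$ with $\mathbb P_{\theta_l}(E_l)\ge c$. Start with $\theta_0=0$ and the sure event.

At time $\tau_{l-1}$, label each device with a most frequent action of its plan for $(\tau_{l-1},\tau_l]$. Restrict $E_{l-1}$ to its most likely labeling, which loses a factor of at most $K^n$ in probability. Let $F^l$ consist of the $k_l$ actions of $F^{l-1}$ that occur least often as labels.

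At least $m(k_{l-1},k_l)$ devices have labels outside $F^l$. To check this, write $k=k_{l-1}$, $k'=k_l$, and $n=kq+s$ with $0\le s<k$. If each action of $F^l$ labels at most $q$ devices, then at least $(k-k')q+s$ devices remain. Otherwise each action of $F^{l-1}\setminus F^l$ labels at least $q+1$ devices, giving at least $(k-k')(q+1)$. The smaller of these two numbers is $m(k,k')$.

Set
$$\theta_l=\theta_{l-1}+\frac{w_{F^l}}{K\sqrt{\tau_{l-1}}}.$$
Its norm is at most $l/K\le1$. By Lemma C.2, the restricted event has $\mathbb P_{\theta_l}$-probability at least $c$.

On that event, consider a device labeled outside $F^l$ that receives no reveal in $(\tau_{l-1},\tau_l]$. It plays its label at least $(\tau_l-\tau_{l-1})/K$ times. By (4), the gaps of these plays total at least $cA$. For small $\kappa$, Markov's inequality therefore shows that all devices labeled outside $F^l$ receive a reveal, on a part of the event with at least half its probability. Call this part $E_l$.

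The event $E_{j+1}$ has positive probability, and on it the policy makes at least $\sum_lm(k_{l-1},k_l)=B_{j+1}$ reveals. This is a contradiction. ∎
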